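# Beating One Half in Fair Correlation Clustering: One, Two and Three Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agreement maximization in Correlation Clustering on general weighted graphs whose vertices have $\Delta$ protected attributes, each with arbitrarily many colors. Every cluster must reproduce the color distribution of every attribute, either exactly or up to a factor $1\pm\varepsilon$. We ask how far above $1/2$ the approximation ratio can be, and find three regimes.

1. For $\Delta=1$ there is an exactly fair $0.553$-approximation for any number of colors, provided the vertices split into at least a large constant number of fair clusters. The ratio is $0.7818-o(1)$, matching the best known without fairness, if some optimal solution has only clusters of size $o(n)$.
2. For $\Delta=2$ the ratio $1/2+\Omega(1/\log(1/\varepsilon))$ is achievable, while $1/2+1/\log^{1-\eta}(1/\varepsilon)$ is NP-hard.
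3. For $\Delta\ge3$ the ratio $1/2+\Omega(\varepsilon/\log\Delta)$ is achievable, while $1/2+\varepsilon^{1-\eta}$ is NP-hard.

The hardness results hold for every $\eta\in(0,1)$ and every sufficiently small constant $\varepsilon$. The algorithms are randomized and run in polynomial time. For $\Delta\ge2$ they need color classes of size $\Omega(\varepsilon^{-2}\log(\Delta n))$, a condition that the hard instances also meet.

**Keywords and phrases** Correlation Clustering, Fairness, Semi-Definite Programming, Hardness of Approximation

## 1 Introduction

An instance of `Correlation-Clustering`, introduced by Bansal, Blum and Chawla [6], is an $n$-vertex graph $G=(V,E^+\cup E^-)$ with weights $w:E\to\mathbb R_+$. Edges in $E^+$ join similar objects and edges in $E^-$ join dissimilar ones. `Max-Agreement` asks for a partition $\mathcal C$ of $V$, into any number of clusters, that maximizes

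$$v(\mathcal C)=\sum_{(u,v)\in E^+:\ \mathcal C(u)=\mathcal C(v)}w(u,v)\;+\sum_{(u,v)\in E^-:\ \mathcal C(u)\ne\mathcal C(v)}w(u,v).$$

In the fairness model of Chierichetti, Kumar, Lattanzi and Vassilvitskii [10], a protected attribute splits $V$ into color classes $V_1,\dots,V_k$, and each cluster must contain the colors in the same proportions as $V$. Write $|V_i|=hp_i$, where $h$ is the greatest common divisor of the class sizes. Then $h$ is the largest possible number of clusters in a fair clustering.

Schwartz and Zats [20] initiated the study of the resulting problem, `Fair-Max-Agreement`. They observed that a ratio of $1/2-1/(2h)$ is easy, and they improved on $1/2$ in two cases. For two colors in ratio $1:1$ they obtained $0.609$. For $k$ colors and $h\to\infty$ they obtained about $0.591$ in time $n^{\mathrm{poly}(\log(k)/\varepsilon)}$, with an additive error of $\varepsilon n$ in every color count. That error leaves classes smaller than $\varepsilon n$ unprotected.

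People also have more than one protected attribute, and a clustering that is fair for one can be very unfair for another [7, 4]. We therefore allow $\Delta$ *attributes*, each a partition of $V$, and call all their classes *groups*. A clustering is *$\varepsilon$-fair* if every cluster $C$ and every group $F$ satisfy

$$(1-\varepsilon)\frac{|C|}{n}\le\frac{|C\cap F|}{|F|}\le(1+\varepsilon)\frac{|C|}{n}.$$

It is *fair* if it is $0$-fair. Let $OPT$ be the largest value of a fair clustering. An *$(\alpha,1+\varepsilon)$-approximation* always outputs an $\varepsilon$-fair clustering, of expected value at least $\alpha\cdot OPT$. Up to a constant factor in $\varepsilon$, this is the multiplicative notion of violation that [20] uses for disagreement minimization.

When $\varepsilon>0$ and the groups are large, a random bisection essentially achieves $\alpha=1/2$. We are not aware of a better ratio for an unbounded number of colors, even when $\Delta=1$. Nor are we aware of any earlier evidence that $1/2$ is a real barrier.

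### 1.1 Our Results and Techniques

We show that the achievable advantage $\alpha-1/2$ behaves differently for one, two and three attributes. The table summarizes the bounds, under the assumptions given in the theorems below.

| Attributes | Achievable advantage | NP-hard advantage |
|---|---|---|
| $\Delta=1$ | $0.053$, with no violation | |
| $\Delta=2$ | $\Omega(1/\log(1/\varepsilon))$ | $1/\log^{1-\eta}(1/\varepsilon)$ |
| $\Delta\ge3$ | $\Omega(\varepsilon/\log\Delta)$ | $\varepsilon^{1-\eta}$ |

With two attributes the fairness constraints are flow constraints. They are totally unimodular, so one might expect them to be harmless. Nevertheless, they make the problem approximation resistant.

▶ **Theorem 1.** *Fix $\eta\in(0,1)$ and an integer $q\ge2$. Let $\varepsilon>0$ be a sufficiently small constant and $\gamma=1/\log^{1-\eta}(1/\varepsilon)$. For instances with two attributes whose groups all have size at least $n^{1-\eta}$, it is NP-hard to distinguish between the following cases:*

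1. *Some fair clustering into $q$ equal clusters has value at least $(1-\gamma)w(E)$.*
2. *Every $\varepsilon$-fair clustering has value at most $(1/2+\gamma)w(E)$.*

In particular, with two attributes and exact fairness, every constant ratio above $1/2$ is NP-hard. The proof builds a network from a high-dimensional grid taken modulo a subspace. Flow conservation then forces the averaged flow to lie close to that subspace.

A third attribute lets us copy values, and this makes the dependence on $\varepsilon$ exponentially worse.

▶ **Theorem 2.** *For every fixed $\Delta\ge3$ and $q=2$, the statement of Theorem 1 holds for instances with $\Delta$ attributes and $\gamma=\varepsilon^{1-\eta}$.*

We now turn to algorithms, starting with a single attribute. The algorithms of [20] condition a Lasserre solution, at a cost that grows with the number of colors. We use a basic SDP instead. We match the vertices of each color at random and let a common Gaussian vector split every matched pair, so that fairness is automatic.

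▶ **Theorem 3.** *For one attribute, with any number of colors in any ratios, a randomized polynomial time algorithm outputs a fair clustering whose expected value is:*

1. *at least $0.553\cdot OPT$, if $h$ is at least a sufficiently large absolute constant;*
2. *at least $(0.7818-O(\sqrt\sigma))\cdot v(\mathcal C)$, for every $\sigma$ and every fair clustering $\mathcal C$ whose clusters have at most $\sigma n$ vertices.*

The constant $0.553$ is below the ratios of [20] in the cases those cover, and we do not claim that it is tight. The constant $0.7818$ is the best known ratio for `Max-Agreement` without fairness [12]. By Theorem 1 with large $q$, the second guarantee has no analogue for two attributes.

With several attributes, a Gaussian projection of the SDP solution satisfies all the fairness equations but is unbounded. The task is to truncate it while nearly preserving every equation. We prove two truncation lemmas whose bounds do not depend on $n$ or on the number of colors. The resulting algorithms match Theorems 1 and 2 up to the loss of $\eta$ in the exponent.

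▶ **Theorem 4.** *Let $0<\varepsilon\le1/2$, and suppose that every group has at least $K\varepsilon^{-2}\log(\Delta n)$ vertices, where $K$ is a sufficiently large absolute constant. There is a randomized polynomial time $(\alpha,1+\varepsilon)$-approximation with*

1. *$\alpha=1/2+\Omega(1/\log(1/\varepsilon))$ for $\Delta=2$;*
2. *$\alpha=1/2+\Omega(\varepsilon/\log\Delta)$ for every $\Delta\ge2$.*

### 1.2 Related Work

For `Max-Agreement` in general graphs, the ratios $0.7664$ [8] and $0.7666$ [21] were recently improved to $0.7818$ by García-Soriano and Miyauchi [12], through a new analysis of Frieze–Jerrum rounding [11]. Most work on fair `Correlation-Clustering` concerns disagreement minimization in complete graphs [2, 3]. Overlapping groups were studied by Bera, Chakrabarty, Flores and Negahbani [7] for metric clustering, and by Ahmadian and Negahbani [4] for disagreement minimization.

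Raghavendra and Tan [17] handle a global cardinality constraint by conditioning. Abbasi-Zadeh et al. [1] handle polynomially many overlapping constraints in quasi-polynomial time, with additive violation $\varepsilon n$. For `Max-Cut` with exact constraints on disjoint sets, Makarychev, Pittu and Vakilian [15] obtain about $0.858$ for a constant number of sets and $1/2$ in general.

Several of our tools have earlier sources. Rounding by truncated Gaussians follows Charikar and Wirth [9]. The series in Lemma 9 is the iteration of Rubio de Francia [18], and the cuts in Lemma 10 are in the spirit of expander pruning [19]. Our reductions start from the PCP of Minzer and Zheng [16]. They decode bounded linear functions as Arora, Berger, Hazan, Kindler and Safra [5] do for quadratic programming. The grid gadget was suggested by Lindenstrauss's argument [14] for averaging a Lipschitz retraction into a linear projection.

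### 1.3 Preliminaries

We normalize $w(E)=1$ and, as is customary, ignore the arbitrarily small error in solving convex programs. With one attribute, a *fairlet* is a set with exactly $p_i$ vertices of each color $i$. The fair clusters are exactly the disjoint unions of fairlets.

All our algorithms use the following relaxation, in which $\rho_{uv}=\mathbf v_u\cdot\mathbf v_v$:

$$\begin{aligned}\max\quad&\sum_{(u,v)\in E^+}w(u,v)\rho_{uv}+\sum_{(u,v)\in E^-}w(u,v)(1-\rho_{uv})\\ \text{s.t.}\quad&\rho_{uu}=1,\quad\rho_{uv}\ge0&&\forall u,v\in V\\&\frac1{|F|}\sum_{u\in F}\mathbf v_u=\mathbf v_0&&\text{for every group }F.\end{aligned}$$

A fair clustering gives a feasible solution, by assigning orthonormal vectors to its clusters. In that solution $\|\mathbf v_0\|^2=\sum_C(|C|/n)^2$. Hence the optimal value $SDP$ is at least $OPT$.

Nonnegativity of the inner products implies $\mathbf v_0\neq0$. Let $\mu_u=\mathbf v_u\cdot\mathbf v_0/\|\mathbf v_0\|\in[0,1]$, and let $\mathbf z_u$ be the component of $\mathbf v_u$ orthogonal to $\mathbf v_0$. Then $\|\mathbf z_u\|\le1$ and $\|\mathbf z_u-\mathbf z_v\|^2\le2$. Moreover, for all $u,v$ and every group $F$,

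$$\rho_{uv}=\mathbf z_u\cdot\mathbf z_v+\mu_u\mu_v,\qquad\sum_{u\in F}\mathbf z_u=0,\qquad\frac1{|F|}\sum_{u\in F}\mu_u=\|\mathbf v_0\|.\tag{1}$$

Throughout, $\mathbf g$ is a standard Gaussian vector and $g_u=\mathbf g\cdot\mathbf z_u$. We write $t_+=\max\{t,0\}$.

## 2 Algorithms for Fair-Max-Agreement

We first treat one attribute, where fairness is exact, and then several attributes.

### 2.1 Case Study – One Attribute with Many Colors

The following lemma, proved in Appendix A, corrects small imbalances.

▶ **Lemma 5.** *Let $b_1,\dots,b_r\ge\beta>0$ be multiples of $1/h$ that sum to $1$. Consider a random labeling of $V$ by $[r]$, and let $m_{i,c}$ be the fraction of $V_i$ with label $c$. Suppose that $\mathbb E|m_{i,c}-b_c|\le\delta$ for all $i,c$. Then one can efficiently relabel so that $m_{i,c}=b_c$ for all $i,c$, changing each vertex with probability at most $r\delta/\beta$.*

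#### 2.1.1 Rounding Random Pairs

We construct one fair clustering for each of the two terms of $\rho_{uv}$ in (1). Let $\kappa=\sqrt3/2$ and $\theta=1/\sqrt3-\pi/6<0.05376$.

**Algorithm 1** Pair Rounding.

1. If $h$ is odd, make a uniformly random fairlet into a cluster of its own.
2. In each color, choose a uniformly random perfect matching of the remaining vertices.
3. For each matched pair $\{u,u'\}$, set $Y_u=-Y_{u'}=\sqrt{\kappa/2}\,(g_u-g_{u'})+\xi$. Here $\xi$ is a fresh centered Gaussian of variance $1-\frac\kappa2\|\mathbf z_u-\mathbf z_{u'}\|^2>0$.
4. Form the clusters $\{u:Y_u>0\}$ and $\{u:Y_u<0\}$.

Both clusters of step 4 contain $\lfloor h/2\rfloor p_i$ vertices of color $i$, so the output is fair.

▶ **Lemma 6.** *Algorithm 1 places distinct vertices $u,v$ together with a probability that is within $\theta/\pi+O(1/h)$ of $\frac12+\frac{\mathbf z_u\cdot\mathbf z_v}{2\pi}$.*

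**Proof.** With probability $1-O(1/h)$, both vertices are matched, and not to each other. Their partners $u',v'$ are then within total variation distance $O(1/h)$ of independent uniform vertices of the respective colors.

Given the matching, $Y_u$ and $Y_v$ are standard Gaussians with correlation $\kappa A$, where

$$A=\tfrac12(\mathbf z_u-\mathbf z_{u'})\cdot(\mathbf z_v-\mathbf z_{v'})\in[-1,1].$$

Their signs agree with probability $\frac12+\frac1\pi\arcsin(\kappa A)$, as in [13].

The odd function $A-\arcsin(\kappa A)$ is concave on $[0,1]$. It equals $0$ at $0$, attains its maximum $\theta$ at $1/\sqrt3$, and equals $1-\pi/3>-\theta$ at $1$. Thus $|\arcsin(\kappa A)-A|\le\theta$. Finally, for independent uniform partners, (1) gives $\mathbb E[A]=\frac12\mathbf z_u\cdot\mathbf z_v$. ◀

▶ **Lemma 7.** *One can efficiently sample a fair clustering that places distinct vertices $u,v$ together with probability $\mu_u\mu_v\pm O(h^{-1/4})$.*

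**Proof.** We may assume that $h$ is large. Let $\lambda=h^{-1/4}$, and mark each vertex $u$ independently with probability $\lambda+(1-2\lambda)\mu_u$. By (1), the marked fraction of every color has the same mean, which lies in $[\lambda,1-\lambda]$. Its standard deviation is at most $h^{-1/2}$.

Round this mean to a multiple of $1/h$, and apply Lemma 5 with $r=2$, $\beta=\lambda/2$ and $\delta=2h^{-1/2}$. Each mark changes with probability $O(\lambda)$.

Make the marked vertices one cluster, and split the rest into fairlets uniformly at random. There are at least $\lambda h/2$ such fairlets, so two given vertices share one with probability $O(1/(\lambda h))$. ◀

#### 2.1.2 Small Clusters and the Proof of Theorem 3

Frieze–Jerrum rounding with $r$ labels draws $r$ independent Gaussian vectors. It labels $u$ by the one that has the largest inner product with $\mathbf v_u$. Let $P_r(\rho)$ be the probability that two vectors with inner product $\rho$ get the same label. We use two facts from [12, Section 2.3 and the proof of Theorem 4.5]:

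- $P_r$ is a power series with nonnegative coefficients, with $P_r(0)=1/r$ and $P_r(1)=1$.
- The mixture $P=0.364P_4+0.636P_5$ satisfies $P(\rho)\ge0.7818\rho$ and $1-P(\rho)\ge0.7818(1-\rho)$ on $[0,1]$.

**Proof of Theorem 3.** The case $h=1$ is trivial. For $h\ge2$ the algorithm returns the best of the clusterings described below.

The single cluster has value $w(E^+)$, and a random partition into fairlets has expected value at least $w(E^-)/2$. So we always obtain at least $1/3$. In particular $OPT\ge1/3$, and in the second guarantee we may assume $v(\mathcal C)\ge1/3$. Additive errors therefore translate into relative errors of the same order.

For the first guarantee, run Algorithm 1 with probability $2\pi/(2\pi+1)$, and use Lemma 7 otherwise. Let $\alpha=(\pi+1-2\theta)/(2\pi+1)>0.5538$. By (1), up to an error of $O(h^{-1/4})$,

$$\Pr[u,v\text{ together}]\ge\frac{\pi-2\theta+\rho_{uv}}{2\pi+1}\ge\alpha\rho_{uv},\qquad\Pr[u,v\text{ apart}]\ge\frac{\pi+1-2\theta-\rho_{uv}}{2\pi+1}\ge\alpha(1-\rho_{uv}).$$

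The expected value is at least $\alpha\cdot SDP-O(h^{-1/4})$, which exceeds $0.553\cdot OPT$ for large $h$.

For the second guarantee, we may assume that $\sigma n$ is the size of the largest cluster of $\mathcal C$, and that $\sigma\le1/20$. Then $\sigma$ is a positive multiple of $1/h$, and the algorithm tries all such values. Add the constraint $\|\mathbf v_0\|^2\le\sigma$ to the relaxation. The solution given by $\mathcal C$ remains feasible, so the above mixture of roundings has expected value at least $0.7818\,v(\mathcal C)$.

For a fixed label $c$, the indicators that $u$ and $v$ receive $c$ have covariance $(P_r(\rho_{uv})-1/r)/r\le\rho_{uv}$. Hence $m_{i,c}$ has mean $1/r$ and variance at most

$$\frac1{|V_i|^2}\sum_{u,v\in V_i}\rho_{uv}=\|\mathbf v_0\|^2\le\sigma.$$

Apply Lemma 5 with targets within $1/h\le\sigma$ of $1/r$. Each vertex moves with probability $O(\sqrt\sigma)$, so the expected loss is $O(\sqrt\sigma)$. ◀

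### 2.2 Approximating Instances with Several Attributes

Let $\nu_u$ be half the weighted degree of $u$, so that $\sum_u\nu_u=1$. For $T\ge1$ define

$$\mathcal P(T,\varepsilon)=\Big\{y\in[-T,T]^V:\ \Big|\sum_{u\in F}y_u\Big|\le\varepsilon T|F|\ \text{ for every group }F\Big\}.$$

We say that $g$ can be *$(T,\varepsilon)$-truncated* if

$$\mathbb E\Big[\min_{y\in\mathcal P(T,\varepsilon)}\sum_u\nu_u(y_u-g_u)^2\Big]\le10^{-4}.$$

The minimum is a convex quadratic program, so we only need to show that a good $y$ exists. The next lemma, proved in Appendix B, converts a truncation into a clustering.

▶ **Lemma 8.** *Under the assumptions of Theorem 4, suppose that $g$ can be $(T,\varepsilon)$-truncated. Then one can efficiently sample a $4\varepsilon$-fair clustering of expected value at least $\big(\frac12+\frac1{60T^2}-(\Delta n)^{-2}\big)OPT$.*

#### 2.2.1 Any Number of Attributes

Clipping a large coordinate disturbs its groups, and repairing those groups disturbs others. We avoid this cascade by multiplying $g$ by a damping factor that varies slowly within every group.

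▶ **Lemma 9.** *For every $\Delta$ and $0<\varepsilon\le1/2$, $g$ can be $(T,\varepsilon)$-truncated with $T^2=O(\log(2\Delta)/\varepsilon)$.*

**Proof.** For $X\in\mathbb R^V$ let $X_F$ be its average over a group $F$, and define the averaging operator $(AX)_u=\frac1\Delta\sum_{F\ni u}X_F$. Put

$$X_u=e^{g_u^2/4},\qquad Z=\sum_{j\ge0}2^{-j}A^jX.$$

Since $\mathbb E[X_u]\le\sqrt2$, we have $\mathbb E[Z_u]\le3$. The identity $Z=X+\frac12AZ$ gives $g_u^2\le4\ln Z_u$, and also $Z_u\ge Z_F/(2\Delta)$ for $u\in F$. Therefore $|\ln(Z_u/Z_F)|\le\ln(2\Delta)+Z_u/Z_F$, and

$$\sum_{u\in F}|\ln Z_u-\ln Z_F|\le(\ln(2\Delta)+1)|F|.\tag{2}$$

Let $\Lambda=30+(\ln(2\Delta)+1)/\varepsilon$ and $T=2\sqrt\Lambda$. Set

$$a(u)=\max\{\Lambda,\ln Z_u\},\qquad a(F)=\max\{\Lambda,\ln Z_F\},\qquad y_u=g_u\sqrt{\Lambda/a(u)}.$$

As $|g_u|\le2\sqrt{a(u)}$, we have $|y_u|\le T$. Using $\sum_{u\in F}g_u=0$, the inequality $|1-\sqrt t|\le|1-t|$, and (2),

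$$\begin{aligned}\Big|\sum_{u\in F}y_u\Big|&=\sqrt\Lambda\,\Big|\sum_{u\in F}g_u\Big(\frac1{\sqrt{a(u)}}-\frac1{\sqrt{a(F)}}\Big)\Big|\le T\sum_{u\in F}\Big|1-\sqrt{\frac{a(u)}{a(F)}}\Big|\\&\le\frac T\Lambda\sum_{u\in F}|a(u)-a(F)|\le\varepsilon T|F|.\end{aligned}$$

Finally, $|y_u-g_u|\le|g_u|$ always, and $y_u=g_u$ unless $Z_u>e^\Lambda$. The Cauchy–Schwarz and Markov inequalities give $\mathbb E(y_u-g_u)^2\le\sqrt{\mathbb E[g_u^4]\cdot3e^{-\Lambda}}\le3e^{-15}<10^{-4}$. ◀

#### 2.2.2 Two Attributes

With two attributes, $g$ is a circulation, and the flow lost by clipping can be rerouted. The difficulty is that the weights $\nu_u$ may span many scales. We handle each scale by a cut that does not depend on $g$.

▶ **Lemma 10.** *For $\Delta=2$ and $0<\varepsilon\le1/2$, $g$ can be $(T,\varepsilon)$-truncated with $T^2=O(\log(1/\varepsilon))$.*

**Proof.** Consider the directed multigraph on the groups in which each $u\in V$ is an arc from its first group to its second. For a set $S$ of groups, let $\partial S$ be the set of arcs with exactly one end in $S$, and let $\mathrm{vol}(S)=\sum_{F\in S}|F|$. Let $\mathrm{out}_y(S)$ be the net outflow of $y\in\mathbb R^V$ from $S$. It is additive in $S$, and $\mathrm{out}_y(F)=\pm\sum_{u\in F}y_u$.

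Fix $R\ge1$. Let $\hat g_u$ be $g_u$ clipped to $[-R,R]$, and let $r_u=|g_u-\hat g_u|$. Integrating the Gaussian tail shows that $\mathbb E[r_u]$ and $\mathbb E[r_u^2]$ are at most $e^{-R^2/2}$. Since $g$ is a circulation and $|\hat g_u|\le R$,

$$|\mathrm{out}_{\hat g}(S)|\le\sum_{F\in S}\sum_{u\in F}r_u\qquad\text{and}\qquad|\mathrm{out}_{\hat g}(S)|\le R|\partial S|.\tag{3}$$

*A cut for each scale.* For $t>0$, call an arc $u$ *$t$-heavy* if $\nu_u>\varepsilon t$. Let $H_t(S)$ count the ends of $t$-heavy arcs that lie in $S$. Let $\ell_t(S)$ count the arcs of $\partial S$ that are not $t$-heavy. Choose $U_t$ to maximize

$$2H_t(U)-|\partial U|-\varepsilon\,\mathrm{vol}(U),$$

breaking ties in a fixed order. Comparison with $U=\emptyset$ shows that $\varepsilon\,\mathrm{vol}(U_t)$ is at most four times the number of $t$-heavy arcs. Hence

$$\int_0^\infty\mathrm{vol}(U_t)\,dt\le\frac4\varepsilon\sum_u\frac{\nu_u}\varepsilon=\frac4{\varepsilon^2}.\tag{4}$$

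We claim that every set $S$ satisfies

$$|\partial(S\setminus U_t)|\le4\ell_t(S)+3\varepsilon\,\mathrm{vol}(S).\tag{5}$$

Let $D=S\setminus U_t$. Let $i$ be the number of arcs between $D$ and $U_t$, and let $o$ be the number of other arcs in $\partial D$. Comparing $U_t$ with $U_t\cup D$ gives

$$2H_t(D)+i\le o+\varepsilon\,\mathrm{vol}(S).$$

The $o$ arcs lie in $\partial S$, so $o\le H_t(D)+\ell_t(S)$. These two inequalities give $H_t(D)\le\ell_t(S)+\varepsilon\,\mathrm{vol}(S)$, and so $o\le2\ell_t(S)+\varepsilon\,\mathrm{vol}(S)$. Since $|\partial D|=i+o\le2o+\varepsilon\,\mathrm{vol}(S)$, (5) follows.

*Rerouting.* Consider the linear program

$$\min\sum_u\nu_u|\zeta_u|\quad\text{s.t.}\quad|\zeta_u|\le4R\ \ \forall u,\qquad|\mathrm{out}_{\hat g+\zeta}(F)|\le7\varepsilon R|F|\ \ \forall F.$$

It is feasible, as $\zeta=-\hat g$ shows. For a potential $\phi$ on the groups, let $\nabla_u\phi$ be its difference along the arc $u$. By duality, the optimum equals $\max_\phi\big[\sum_F\phi_F\,\mathrm{out}_{\hat g}(F)-J(\phi)\big]$, where

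$$J(\phi)=7\varepsilon R\sum_F|F||\phi_F|+4R\sum_u(|\nabla_u\phi|-\nu_u)_+.$$

Let $Q=\int_0^\infty\sum_{F\in U_t}\sum_{u\in F}r_u\,dt$. We show that the optimum is at most $2Q$.

First take $\phi\ge0$, with level sets $S_t=\{F:\phi_F>t\}$. Split $S_t$ into $S_t\cap U_t$ and $S_t\setminus U_t$, and apply the two bounds of (3) to the respective parts. By (5),

$$\Big|\sum_F\phi_F\,\mathrm{out}_{\hat g}(F)\Big|\le\int_0^\infty|\mathrm{out}_{\hat g}(S_t)|\,dt\le Q+R\int_0^\infty\big(4\ell_t(S_t)+3\varepsilon\,\mathrm{vol}(S_t)\big)\,dt.$$

Here $\int\mathrm{vol}(S_t)\,dt=\sum_F|F|\phi_F$. Let $m_u$ be the larger potential at the two ends of $u$. If $u$ is counted in $\ell_t(S_t)$ for some $t$, then $\nu_u\le\varepsilon t<\varepsilon m_u$. Its contribution to $\int\ell_t(S_t)\,dt$ is then at most

$$|\nabla_u\phi|\le(|\nabla_u\phi|-\nu_u)_++\varepsilon m_u.$$

Since $\sum_um_u\le\sum_F|F|\phi_F$, we obtain $|\sum_F\phi_F\,\mathrm{out}_{\hat g}(F)|\le Q+J(\phi)$.

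A general $\phi$ is the difference of its positive and negative parts $\phi'$ and $\phi''$. We have $|\nabla_u\phi|=|\nabla_u\phi'|+|\nabla_u\phi''|$, so $J(\phi)\ge J(\phi')+J(\phi'')$. Thus the optimum is at most $2Q$.

*Conclusion.* Let $y=\hat g+\zeta$ for an optimal $\zeta$. Then $y\in\mathcal P(7R,\varepsilon)$. The sets $U_t$ do not depend on $g$, so (4) gives $\mathbb E[Q]\le4\varepsilon^{-2}e^{-R^2/2}$. Therefore

$$\mathbb E\sum_u\nu_u(y_u-g_u)^2\le2\,\mathbb E\sum_u\nu_ur_u^2+8R\,\mathbb E\sum_u\nu_u|\zeta_u|\le(2+64R\varepsilon^{-2})e^{-R^2/2}.$$

This is at most $10^{-4}$ for a suitable $R$ with $R^2=O(\log(1/\varepsilon))$. ◀

**Proof of Theorem 4.** Combine Lemma 8 with Lemma 10 or Lemma 9, using $\varepsilon/4$ in place of $\varepsilon$ and enlarging $K$ accordingly. Since $n\ge K\varepsilon^{-2}$, the term $(\Delta n)^{-2}$ is at most half of $1/(60T^2)$. ◀

## 3 Hardness of Fair-Max-Agreement

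A `Label-Cover` instance is a bipartite graph with a map $\pi_e:[d]\to[d]$ on each edge $e=(u,v)$, where $u$ is the left end. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell_u)=\ell_v$. The *value* is the largest probability with which a labeling satisfies a random edge. We use the following result, with the quantifiers as in the abstract of [16] and with both alphabets padded to size $d$.

▶ **Theorem 11** (Minzer and Zheng [16])**.** *For every $\eta>0$, every sufficiently large power of two $d$, and every $\delta>0$, it is NP-hard to distinguish `Label-Cover` instances of value at least $1-\delta$ from those of value at most $s=d^{-1+\eta/2}$.*

We take $\delta=1/d$. Suppose that each vertex $u$ has numbers $A_{u,i}\ge0$ with $\sum_iA_{u,i}\le B$. Choosing the labels independently, with $\Pr[\ell_u=i]\ge A_{u,i}/B$, shows that

$$\mathbb E_{e=(u,v)}\sum_iA_{u,i}A_{v,\pi_e(i)}\le B^2\cdot\text{value}.\tag{6}$$

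Both reductions have the same form. A *node of mass $m$* is a set of $mM$ vertices, where $M$ is a multiple of $q$. Distinct nodes are disjoint, and every group is a union of nodes. Taking $M$ polynomially large ensures that all groups have size at least $n^{1-\eta}$.

The edges are described by a *test*, which is a distribution over triples $(Z,Z^+,Z^-)$ of disjoint vertex sets. Half the probability of each triple is spread uniformly over $+$ edges between $Z$ and $Z^+$. The other half is spread uniformly over $-$ edges between $Z$ and $Z^-$. For a cluster $C$ put

$$f_C(Z)=\frac{|C\cap Z|/|Z|}{|C|/n}-1\ \ge-1.$$

The value of $f_C$ on a union of nodes is the mass-weighted average of its values on those nodes. A clustering is $\varepsilon$-fair exactly when $|f_C(F)|\le\varepsilon$ for all clusters $C$ and groups $F$. Counting the edges inside each cluster gives

$$v(\mathcal C)=\frac12+\frac12\sum_{C\in\mathcal C}\Big(\frac{|C|}n\Big)^2\,\Gamma_C,\qquad\Gamma_C=\mathbb E\big[(1+f_C(Z))(f_C(Z^+)-f_C(Z^-))\big].\tag{7}$$

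For soundness it therefore suffices to bound $\Gamma_C$ for a single cluster.

### 3.1 Two Attributes

**Proof of Theorem 1.** Let $d$ be the largest power of two with $4d^2q^{2d+1}\le1/\varepsilon$. For fixed $q$ we have $d=\Theta(\log(1/\varepsilon))$. Put $X=\mathbb Z_q^d$, $N=q^d$ and $L=2Nd-1$.

*Construction.* Let $\mathcal H\subseteq\mathbb R^X$ be the space of functions of the form $\sum_{i=1}^d\psi_i(x_i)$. Call two points of $\mathbb Z^X$ *equivalent* if their difference lies in $\mathcal H$. For each $p\in\{0,\dots,L\}^X$ and $x\in X$, there is an *arc of direction $x$* with tail $p$ and head $p+\mathbf e_x$, where $\mathbf e_x$ is a standard basis vector.

Every `Label-Cover` vertex $u$ gets its own copy of the following gadget, whose size is constant.

- Each arc has a *head node* of mass $1$ and a *tail node* of mass $q-1$.
- In the first attribute, the two nodes of each arc form a group.
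- In the second attribute, each equivalence class that meets an arc gives a group. It consists of the head nodes of arcs whose head is in the class, and the tail nodes of arcs whose tail is in the class.

Let $Z_{u,x}$ be the union of the head nodes of direction $x$ in the gadget of $u$. The test picks an edge $e=(u,v)$, a uniform $x\in X$ and a uniform nonzero $t\in\mathbb Z_q$. It outputs

$$(Z_{u,x\circ\pi_e},\ Z_{v,x},\ Z_{v,x+t\mathbf 1}),\qquad\text{where }(x\circ\pi_e)_i=x_{\pi_e(i)}.$$

*Completeness.* Consider a vertex $u$ with label $i$, and fix an order on $X$. For each $c\in\mathbb Z_q$ and each starting point in $\{0,\dots,L-1\}^X$, take the path that adds, in order, the vectors $\mathbf e_x$ with $x_i=c$. Call it a *$c$-path*. Its endpoints differ by the indicator of $x_i=c$, so they are equivalent.

An arc with tail $p$ and direction $x$ lies on at most one path, since it determines both $c=x_i$ and the starting point. It does lie on a path when $p\in\{1,\dots,L-1\}^X$. This holds for at least a $1-2N/(L+1)=1-1/d$ fraction of the tails.

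We form clusters $C_c$ for $c\in\mathbb Z_q$. If an arc lies on a $c$-path, put its head node in $C_c$ and divide its tail node equally among the other $q-1$ clusters. Divide every remaining node equally among all $q$ clusters.

The groups of the first attribute are divided equally. For a group of the second attribute, let $\mathrm{in}_c$ and $\mathrm{out}_c$ count the arcs on $c$-paths whose head, respectively tail, lies in the class. Paths have equivalent endpoints, so $\mathrm{in}_c=\mathrm{out}_c$. The arcs on paths therefore give $C_c$ a mass of

$$\mathrm{in}_c+\sum_{c'\ne c}\mathrm{out}_{c'}=\sum_{c'}\mathrm{out}_{c'}$$

in this group, which does not depend on $c$. Hence the clustering is fair, with $q$ equal clusters.

At least a $1-1/d$ fraction of $Z_{u,x}$ lies in the cluster indexed by $x_{\ell_u}$. A labeling of value at least $1-1/d$ thus gives a clustering of value at least $1-3/d$.

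*Soundness.* Fix a cluster $C$ of an $\varepsilon$-fair clustering and a vertex $u$. Put $f_u(x)=f_C(Z_{u,x})$. We first show that $f_u$ is close to $\mathcal H$.

For an arc $a$, let $\alpha_a$ be the value of $f_C$ on its head node, and let $\beta_a$ be $q-1$ times the value on its tail node. The first attribute gives $|\alpha_a+\beta_a|\le q\varepsilon$. Since $\beta_a\ge-(q-1)$, it follows that $-1\le f_u\le q$.

Take $y\perp\mathcal H$ with $\|y\|_1\le1$. The potential $p\mapsto y\cdot p$ is constant on equivalence classes, and has absolute value at most $L+1$ at the ends of all arcs. Let $m=N(L+1)^N$ be the number of arcs, so that the gadget has mass $qm$. Multiply the constraint of each second-attribute group by its mass and its potential, and sum. This gives

$$\Big|\sum_a\big[(y\cdot\mathrm{head}(a))\,\alpha_a+(y\cdot\mathrm{tail}(a))\,\beta_a\big]\Big|\le\varepsilon qm(L+1).$$

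By the first attribute, $|\sum_a(y\cdot\mathrm{tail}(a))(\alpha_a+\beta_a)|$ obeys the same bound. The difference of the two sums is

$$\sum_ay_{\mathrm{direction}(a)}\,\alpha_a=(L+1)^N\,(y\cdot f_u).$$

Hence $|y\cdot f_u|\le2\varepsilon qN(L+1)=4\varepsilon qN^2d\le1/d$. By the duality of $\ell_1$ and $\ell_\infty$, some $\tilde f_u\in\mathcal H$ satisfies $\|f_u-\tilde f_u\|_\infty\le1/d$.

Write $\tilde f_u(x)=c_u+\sum_i\psi_{u,i}(x_i)$, where each $\psi_{u,i}$ has mean zero. The coordinates of $x$ can be chosen independently, so

$$\sum_i\|\psi_{u,i}\|_\infty\le\sum_i(\max\psi_{u,i}-\min\psi_{u,i})=\max\tilde f_u-\min\tilde f_u\le4q.$$

Replacing every $f_u$ by $\tilde f_u$ changes $\Gamma_C$ by $O(q/d)$. After this replacement, only products of functions of the same coordinate of $x$ have nonzero mean. If the `Label-Cover` value is at most $s$, then (6) gives

$$\Gamma_C\le2\,\mathbb E_{e=(u,v)}\sum_i\|\psi_{u,i}\|_\infty\|\psi_{v,\pi_e(i)}\|_\infty+O(q/d)=O(q^2s).$$

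By (7), the clustering has value at most $1/2+O(q^2s)$. For small $\varepsilon$, both this $O(q^2s)$ term and $3/d$ are at most $\gamma$. ◀

### 3.2 Three Attributes

The grid amplifies the violation by a factor exponential in $d$. With three attributes we can implement linear equations at a much smaller loss.

▶ **Lemma 12.** *Consider a system of equations of the form $\sum\pm\xi=0$, with repeated terms allowed, in which the variable $\xi$ occurs $\mathrm{occ}(\xi)\ge1$ times. One can efficiently construct a set of nodes with three attributes, including two nodes $Z_\xi,\bar Z_\xi$ for each variable, with the following properties.*

1. *Every solution with values in $\{-1,0,1\}$ yields a fair clustering into equal clusters $C_1,C_{-1}$, such that $Z_\xi\subseteq C_\xi$ and $\bar Z_\xi\subseteq C_{-\xi}$ whenever $\xi\ne0$.*
2. *Let $C$ be a cluster of an $\varepsilon$-fair clustering, with $\varepsilon\le1/2$, and assign $\xi:=f_C(Z_\xi)$. Then $|\xi|\le2$ and $|f_C(\bar Z_\xi)+\xi|\le2\varepsilon$. Each equation holds up to an error of $O(\varepsilon)\sum\log(2\,\mathrm{occ}(\xi))$, where the sum is over its terms.*

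**Proof.** All nodes have mass $1$. For each variable $\xi$, take a complete binary tree of nodes, of depth $\max\{1,\lceil\log_2\mathrm{occ}(\xi)\rceil\}$. Color its edges properly with $\{1,2,3\}$. Let $Z_\xi$ be the root and let $\bar Z_\xi$ be one of its children.

Give each occurrence of $\xi$ its own leaf, and attach to that leaf a path with one or two edges. Choose the length so that the last node, called the *port*, has even depth exactly when the occurrence has sign $+$. The proper coloring extends to these paths using only the colors $1$ and $2$.

The two ends of an edge of color $j$ form a group of attribute $j$. The ports of each equation form a group of attribute $3$. Add a disjoint mirror copy of this whole construction. Finally, for each attribute, collect the nodes that it does not yet cover into one more group.

Given a solution, assign the value $(-1)^j\xi$ to each node at depth $j$ in the tree of $\xi$, and the opposite value to its mirror image. Put nodes of value $\pm1$ in $C_{\pm1}$, and split nodes of value $0$ equally. The values in every group sum to zero, which proves the first property.

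For the second, the values of $f_C$ at the ends of a tree edge sum to at most $2\varepsilon$ in absolute value. Together with $f_C\ge-1$, this gives the two stated inequalities. It also shows that the value of a port is within $O(\varepsilon\log(2\,\mathrm{occ}(\xi)))$ of its signed term. The values of the ports of an equation average to at most $\varepsilon$ in absolute value, and the error bound follows. ◀

We also need the left degrees to be small. The following lemma is proved in Appendix C.

▶ **Lemma 13.** *For constant $d$, a `Label-Cover` instance can be transformed in polynomial time into a weighted instance, possibly with parallel edges, in which every left vertex has degree $d^3$. The value does not decrease, and it increases by at most $1/d$.*

**Proof of Theorem 2.** Further attributes can consist of the single group $V$, so we assume $\Delta=3$. Let $d$ be the largest power of two with $d\log_2d\le1/\varepsilon$. Apply Theorem 11 and then Lemma 13. Let $(\chi_{yj})$ be a $d\times d$ Hadamard matrix.

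*Construction.* We apply Lemma 12 to a system with the following variables:

- $r_{u,I,x}$, for each vertex $u$ on either side, each dyadic interval $I\subseteq[d]$ and each $x\in\{\pm1\}^I$. We abbreviate $a_{u,i}=r_{u,\{i\},+1}$.
- $t_{e,y}$ and $t_{v,y}$, for each edge $e$, each right vertex $v$ and each $y\in[d]$.

The equations are

$$r_{u,\{i\},-1}=-a_{u,i},\qquad r_{u,I,x}=r_{u,I',x|_{I'}}+r_{u,I'',x|_{I''}}\quad\text{for the halves }I',I''\text{ of }I,\tag{8}$$

$$\sum_y\chi_{yj}t_{v,y}=d\,a_{v,j},\qquad\sum_y\chi_{yj}t_{e,y}=d\sum_{i\in\pi_e^{-1}(j)}a_{u,i}.\tag{9}$$

The first equation of (9) is included once for each right vertex $v$ and each $j\in[d]$. The second is included for each edge $e=(u,v)$ and each $j\in[d]$. A coefficient $d$ stands for $d$ repeated terms.

The test picks an edge $e=(u,v)$ and a uniform $y$. Writing $\xi=t_{e,y}$ and $\xi'=t_{v,y}$, it outputs $(Z_\xi,Z_{\xi'},\bar Z_{\xi'})$ or $(\bar Z_\xi,\bar Z_{\xi'},Z_{\xi'})$, each with probability $1/2$.

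*Completeness.* Given a labeling $\ell$, set $r_{u,I,x}=x_{\ell_u}$ if $\ell_u\in I$, and $r_{u,I,x}=0$ otherwise. Set $t_{v,y}=\chi_{y,\ell_v}$ and $t_{e,y}=\chi_{y,\pi_e(\ell_u)}$. All equations hold, and $t_{e,y}=t_{v,y}$ for every satisfied edge. Lemma 12 gives a fair clustering into two equal clusters, of value at least $1-1/d$.

*Soundness.* Fix a cluster $C$ of an $\varepsilon$-fair clustering, and assign values to the variables as in Lemma 12. Averaging the two triples of the test gives

$$\Gamma_C=2\,\mathbb E_{e,y}[t_{e,y}t_{v,y}]+O(\varepsilon).$$

A variable $r_{u,I,x}$ with $|I|\ge2$ occurs at most $2^{|I|}+1$ times. Every other variable occurs $O(d^4)$ times. So an equation of (8) for the interval $I$ has error $O(\varepsilon(|I|+\log d))$.

Let $x$ be the vector of signs of the $a_{u,i}$, and add up the equations (8) for the restrictions of $x$ to the dyadic intervals. This gives

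$$\sum_i|a_{u,i}|\le|r_{u,[d],x}|+O(\varepsilon)\sum_I(|I|+\log d)\le2+O(\varepsilon d\log d)=O(1).$$

Put $\hat t_v(j)=\frac1d\sum_y\chi_{yj}t_{v,y}$, and define $\hat t_e(j)$ in the same way. Let $A_{u,i}=|a_{u,i}|+\tau$ for a suitable $\tau=O(\varepsilon\log d)=O(1/d)$. Then $\sum_iA_{u,i}=O(1)$, and dividing (9) by $d$ gives

$$|\hat t_v(j)|\le A_{v,j},\qquad|\hat t_e(j)|\le\tau+\sum_{i\in\pi_e^{-1}(j)}A_{u,i}.$$

If the `Label-Cover` value is at most $s+1/d$, then Parseval's identity and (6) give

$$\mathbb E_{e,y}[t_{e,y}t_{v,y}]=\mathbb E_e\sum_j\hat t_e(j)\hat t_v(j)\le O(\tau)+\mathbb E_e\sum_iA_{u,i}A_{v,\pi_e(i)}=O(s).$$

By (7), the clustering has value at most $1/2+O(s)$. Since $d=\Theta(\varepsilon^{-1}/\log(1/\varepsilon))$, both this $O(s)$ term and $1/d$ are at most $\varepsilon^{1-\eta}$ for small $\varepsilon$. ◀

## A Proof of Lemma 5

**Proof.** The numbers $b_c|V_i|$ are integers. For each color $i$ and each label $c$ with $m_{i,c}>b_c$, remove the label from a uniformly random set of $(m_{i,c}-b_c)|V_i|$ of the vertices of $V_i$ that carry it. Use the freed vertices to fill the labels that are short in $V_i$.

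Given the initial labeling, a vertex of $V_i$ is moved with probability at most $\sum_c|m_{i,c}-b_c|/\beta$. Taking expectations proves the claim. ◀

## B Proof of Lemma 8

**Proof.** We sample three clusterings:

- $\mathcal C_1$ assigns the vertices independently and uniformly to ten clusters.
- $\mathcal C_2$ does the same with two clusters.
- For $\mathcal C_3$, compute the minimizer $y\in\mathcal P(T,\varepsilon)$. Let $x$ be $y/(2T)$ or $\mu/(2T)$, each with probability $1/2$. Put each $u$ independently in the first of two clusters with probability $(1+x_u)/2\in[1/4,3/4]$.

Any clustering that is not $4\varepsilon$-fair is replaced by $\{V\}$, and we output the best of the three.

*Fairness.* Condition on $x$. By Hoeffding's inequality and a union bound over the at most $\Delta n$ groups, every fraction $|C\cap F|/|F|$ is within $\varepsilon/10$ of its mean, except with probability $(\Delta n)^{-2}/2$. Assume that this holds, and note that $|C|/n$ is a weighted average of these fractions.

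For a cluster of $\mathcal C_1$ or $\mathcal C_2$, the fractions lie in an interval of length $\varepsilon/5$ and are at least $1/20$. For a cluster of $\mathcal C_3$, their means lie in an interval of length $\varepsilon/2$, by (1) and the definition of $\mathcal P(T,\varepsilon)$. So the fractions lie in an interval of length $0.7\varepsilon$ and are at least $1/5$. All three clusterings are then $4\varepsilon$-fair. The replacement therefore costs each of them at most $(\Delta n)^{-2}/2$ in expectation.

*Value before replacement.* If $w(E^-)\ge0.6$, then $\mathbb E[v(\mathcal C_1)]\ge0.54$. If $OPT\le0.9$, then $\mathbb E[v(\mathcal C_2)]=1/2\ge0.55\cdot OPT$. Either bound suffices, so assume that neither case holds.

Let $s_e=\pm1$ be the sign of the edge $e$. Then

$$\sum_{e=(u,v)}s_ew(e)\rho_{uv}=SDP-w(E^-)\ge0.3,$$

$$\mathbb E[v(\mathcal C_3)]=\frac12+\frac1{16T^2}\sum_{e=(u,v)}s_ew(e)\big(\mathbb E[y_uy_v]+\mu_u\mu_v\big).$$

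Put $\delta=y-g$, so that $y_uy_v-g_ug_v=\delta_ug_v+g_u\delta_v+\delta_u\delta_v$. Pick an edge according to $w$ and orient it at random. Each of its ends is distributed according to $\nu$, so Cauchy–Schwarz gives

$$\sum_{e=(u,v)}w(e)\,\mathbb E|y_uy_v-g_ug_v|\le2\cdot10^{-2}+10^{-4}<0.03.$$

Since $\mathbb E[g_ug_v]+\mu_u\mu_v=\rho_{uv}$, we conclude that

$$\mathbb E[v(\mathcal C_3)]\ge\frac12+\frac{0.27}{16T^2}\ge\frac12+\frac1{60T^2}.$$

As $OPT\le1$, the lemma follows. ◀

## C Proof of Lemma 13

**Proof.** Let $D=d^3$. A new left vertex is a tuple $(u,e_1,\dots,e_D)$, where the $e_j$ are edges at $u$. Its $j$-th edge goes to the right end of $e_j$ and carries the map $\pi_{e_j}$. To sample a new edge, pick $u$ as the left end of a random old edge, pick $e_1,\dots,e_D$ independently among the edges at $u$, and pick $j$ uniformly.

Giving each tuple the label of $u$ shows that the value does not decrease.

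Conversely, fix a labeling of the right side. Let $p_{u,i}$ be the probability that the label $i$ satisfies a random edge at $u$. Let $\hat p_{u,i}$ be the fraction of $e_1,\dots,e_D$ that it satisfies. Then

$$\mathbb E\max_i\hat p_{u,i}\le\max_ip_{u,i}+\Big(\sum_i\mathrm{Var}(\hat p_{u,i})\Big)^{1/2}\le\max_ip_{u,i}+\sqrt{d/D}.$$

Since $\sqrt{d/D}=1/d$, averaging over $u$ completes the proof. ◀
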